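# The Price of the Oracle Property in Panel Structure Models: Who Pays, and How Much

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of latent groups in panel data are usually justified by the oracle property, which is known to force a large risk at some parameter values. We determine how many units must bear this risk and how large it must be. In a Gaussian panel with $N$ units and $p$ strictly exogenous, well-conditioned regressors, we find the smallest worst-case risk that an oracle estimator can guarantee to every subpopulation of $N^a$ units. For fixed $p$, its leading term is $2\ln N$ times the Ingster–Donoho–Jin detection boundary. It can be brought down to the risk of unit-by-unit least squares exactly when the subpopulation is of larger order than $\sqrt N$. When $p/\ln N\to\gamma>0$, and the pooled groups are large or the designs are asymptotically equal, we obtain the constant for every $a$ and $\gamma$. A transition occurs at $\gamma^*=2/(1-\ln 2)\approx 6.52$. Above it, for large $N$, an estimator with the oracle property on separated structures without singletons gives every unit a strictly smaller risk than its own regression, at every parameter value. Below it no oracle estimator can do so. For fixed $p$, a version of the $\sqrt N$ bound holds for realized losses in dynamic, non-Gaussian panels with $N=O(T^2)$.

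**JEL Classification:** C13, C33, C38

**Keywords:** Heterogeneous slopes; Higher criticism; Minimax risk; Oracle estimator; Panel structure model; Stein estimation

## 1 Introduction

Pooling the units of a panel lowers variance, but it biases the estimate for any unit whose slopes differ from those of its companions. Panel structure models try to avoid this bias by learning from the data which units to pool. Examples include the K-means approach of Bonhomme and Manresa (2015), the C-Lasso of Su, Shi, and Phillips (2016), and the Panel-CARDS method of Wang, Phillips, and Su (2018, WPS hereafter), which builds on Ke, Fan, and Wu (2015). The main guarantee in this literature is the oracle property. In the form proved by WPS, it says that when the groups are well separated, the estimator equals least squares on the true groups with probability approaching one (w.p.a.1).

WPS caution that this guarantee is pointwise. Leeb and Pötscher (2008) show that, with a fixed number of coefficients, any estimator that consistently finds true restrictions has unbounded worst-case scaled risk. Their theorem leaves a basic question about panels open, because a panel has $Np$ coefficients and they belong to different units. Does the damage fall on one country, or on a region? Can the oracle property be had while no unit loses? WPS use the unanimity axiom of social choice to rank slope vectors, with regressors as voters. We let the units vote, and ask which coalitions can be promised that grouping will not hurt them, whatever the true slopes are.

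We answer these questions for Gaussian panels with strictly exogenous, well-conditioned regressors. Risk is scaled so that a unit's own regression has risk $p$.

First, we find the exact leading term of the price. For fixed $p$ and $a<1/2$, every oracle estimator imposes, at some parameter value, a risk of about $\ell_0(a)\ln N$ or more on each of $N^a$ units, where

$$
\ell_0(a)=\begin{cases}2(1-\sqrt a)^2,&0\le a\le 1/4,\\ 1-2a,&1/4\le a\le 1/2,\\ 0,&1/2\le a\le 1.\end{cases}\tag{1.1}
$$

One polynomial-time estimator attains this curve for all $a$ at once. It has the oracle property for any number and sizes of groups when the slope gaps exceed a constant multiple of $\sqrt{\ln N/T}$.

Second, for fixed $p$, all subpopulations of size $s$ can be protected asymptotically if and only if $s/\sqrt N\to\infty$.

Third, we let $p$ grow like $\gamma\ln N$, assuming that the pooled groups are large or the designs asymptotically equal. The critical size then falls below $\sqrt N$, and it reaches a single unit at $\gamma^*=2/(1-\ln2)$. Beyond that point, an estimator that is oracle on separated structures without singletons can be preferred to least squares by every unit, at every parameter value, for all large $N$. This benefit comes from treating a unit's slopes as one vector, which is the feature that distinguishes Panel-CARDS from its coordinatewise predecessor.

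Several earlier results are close to ours. The conflict between ensemble and individual risk is the subject of Efron and Morris (1972). The value $2\ln N$ at $a=0$ is familiar from Foster and George (1994) and Brown and Low (1996). Cai (2002) relates block length to the cost of thresholding through an equation like our (3.3), and Cai and Low (2005) show that the cost of superefficiency in function estimation depends on the size of the neighborhood over which loss is averaged. In the recent pooling literature, Arora and Wagle (2026) compute the worst-case risk of a BIC pooling rule, and Davis and Hector (2026) obtain mean squared error gains from shrinkage. Blanchard, Fermanian, and Marienwald (2024) obtain unit-level gains in high dimensions by testing before averaging. To our knowledge, the smallest subpopulation risk compatible with the oracle property, and the threshold $\gamma^*$, have not been determined before.

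Our tools also have antecedents. The curve (1.1) is twice the detection boundary of Ingster (1997) and Donoho and Jin (2004). We use the latter's higher criticism test, and a Hellinger calculation in the style of Cai and Wu (2014). Lepski (1999) connects testing rates to the accuracy available after a submodel is accepted. Our reduction to a nonrandom partition is in the spirit of Zrnic and Fithian (2024). The dominance proof combines a pretest with shrinkage, as in Sclove, Morris, and Radhakrishnan (1972), and uses the multiple shrinkage of George (1986).

The results concern risk, and do not provide confidence intervals. They are asymptotic in $N$, and we have not optimized the constant in the separation condition.

Section 2 introduces the model and the estimators. Section 3 states the results, and Section 4 concludes. Appendix A proves the theorems and Appendix B contains two technical lemmas.

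*Notation.* We write $L=\ln N$, $x_+=\max(x,0)$, and $\|\cdot\|$ for the Euclidean or operator norm. A chi-square variable with $p$ degrees of freedom and noncentrality $\lambda$ is $\chi^2_p(\lambda)$, and $\pi(t)=P(\chi^2_p>t)$. Positive constants $c,C$ may change between lines and do not depend on $N$ or the parameters. Inequalities in proofs are asserted for all sufficiently large $N$.

## 2 Guarded Pooling

This section defines the risk of a subpopulation and constructs the estimators.

### 2.1 Panel structure models and subpopulation risk

Consider

$$
y_{it}=x_{it}'\beta_i+\mu_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{2.1}
$$

where the $\beta_i\in\mathbb R^p$ are unrestricted. The *true partition* places $i$ and $j$ together when $\beta_i=\beta_j$. An estimator is any function, possibly randomized, of the data after removal of unit means.

Let $\tilde x_{it}$ be the demeaned regressors, $H_i=\sum_t\tilde x_{it}\tilde x_{it}'$, and $\|v\|_i^2=v'H_iv$. Let $\tilde\beta_i$ be the within estimator of unit $i$. Let $\hat\sigma^2$ be the total residual sum of squares of these regressions divided by $\nu=N(T-p-1)$. *Pooling on a partition* assigns to each member of a block $G$ the estimate

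$$
\hat\alpha_G=H_G^{-1}\sum_{j\in G}H_j\tilde\beta_j,\qquad H_G=\sum_{j\in G}H_j .
$$

The oracle estimator pools on the true partition.

With error variance $\sigma^2$, define the risk of unit $i$ and the worst-case risk of subpopulations of size $s$ by

$$
R_i(\hat\beta)=\sigma^{-2}\,\mathbb E\|\hat\beta_i-\beta_i\|_i^2,\qquad
W_s(\hat\beta)=\sup_{\beta,\sigma}\ \max_{|A|=s}\ \frac1s\sum_{i\in A}R_i(\hat\beta). \tag{2.2}
$$

The supremum is over all slopes, grouped or not. Since $W_s$ is nonincreasing in $s$, a bound on it also protects every larger subpopulation. Under Assumption A1 below, $R_i(\tilde\beta)=p$.

### 2.2 Construction of the guarded estimator

Let $h$ and $\kappa h$ be the smallest and largest eigenvalues among all the $H_i$, and put

$$
r=2(\sqrt p+10\sqrt L)/\sqrt h .
$$

Choose an integer $m\in[2,N]$. A partition is *eligible* if each block is a singleton or has at least $m$ members. With $m=2$ every partition is eligible. Choose also $\omega=\omega_N\to\infty$ with $\omega\le L$.

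**Step 1.** Look for an eligible partition such that $\|\tilde\beta_i-\tilde\beta_j\|\le2\hat\sigma r$ within blocks and $\|\tilde\beta_i-\tilde\beta_j\|>6\hat\sigma r$ between blocks. At most one exists. If there is none, return $\tilde\beta$.

**Step 2.** Let the partition have $K$ blocks, and let $N'$ units lie outside singletons. For such a unit $i\in G$ define

$$
P_i=H_i^{1/2}H_G^{-1}H_i^{1/2},\qquad Z_i=(I-P_i)^{-1/2}H_i^{1/2}(\tilde\beta_i-\hat\alpha_G).
$$

Let $M(t)=\#\{i:\|Z_i\|^2>\hat\sigma^2t\}$ and $d=p(N-K)$. Check the conditions

$$
M(t)\le\tau(t):=N'\pi(t)+L^2\sqrt{N\pi(t)}\quad\text{for all integers }t\in[2,L^2], \tag{2.3}
$$

$$
S:=\sum_G\sum_{i\in G}\|\tilde\beta_i-\hat\alpha_G\|_i^2\le\hat\sigma^2\big(d+\omega p\sqrt N\big). \tag{2.4}
$$

**Step 3.** Pool on the partition if both conditions hold. Otherwise return $\tilde\beta$.

We call the result the *guarded estimator* $\hat\beta^{\rm g}$. Condition (2.3) is a higher criticism test, which looks for a few badly fitted units. Condition (2.4) is an $F$ test, which looks for many slightly misfitted ones.

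### 2.3 A shrinkage fallback

To obtain strict improvements when $p\ge3$, put $k=(p-2)/4$ and

$$
\check\beta_i=\tilde\beta_i-\frac{2k\hat\sigma^2}{L}\sum_{j\ne i}w_{ij}\frac{\tilde\beta_i-\tilde\beta_j}{D_{ij}},\qquad
D_{ij}=\hat\sigma^2L+\|\tilde\beta_i-\tilde\beta_j\|_i^2,\qquad
w_{ij}=\frac{D_{ij}^{-k}}{\sum_{l\ne i}D_{il}^{-k}} .
$$

The estimator $\hat\beta^{(s)}$ pools when $\hat\beta^{\rm g}$ does and the partition has at most $s/2$ singletons. In all other cases it returns $\check\beta$.

## 3 Asymptotic Analysis

This section states the lower bounds and shows that the estimators of Section 2 attain them.

### 3.1 Assumptions

Limits are taken as $N\to\infty$. The quantities $T,p,m,s$ and the design may depend on $N$.

**Assumption A1.** *The regressors are nonrandom, $T\ge p+2$, and the $\varepsilon_{it}$ are independent $N(0,\sigma^2)$ with $\sigma$ unknown.*

**Assumption A2.** *(i) $h>0$ and $\kappa$ is bounded. (ii) $p/L\to\gamma\in[0,\infty)$. (iii) If $\gamma>0$, then $(\kappa-1)/m\to0$.*

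Assumption A1 covers strictly exogenous regressors by conditioning. Assumption A2(iii) is vacuous when $p=o(\ln N)$. Otherwise it holds if $m\to\infty$, however slowly. It also holds with $m=2$ if the Gram matrices are asymptotically equal, after a common change of basis that leaves (2.2) unchanged.

Let $\mathcal C$ be the set of $(\beta,\sigma)$ whose true partition is eligible and whose distinct slope vectors are at least $8\sigma r$ apart. An estimator *has the oracle property on $\mathcal C$* if it equals the oracle estimator w.p.a.1, uniformly on $\mathcal C$. When $h\asymp T$ the required gap is of order $\sqrt{\ln N/T}$. For comparison, WPS take $N=O(T^2)$ and require a gap of larger order than $\ln T\sqrt{K/T}$.

### 3.2 The exact price

For $\ell,x\ge0$ define

$$
J_\ell(x)=\sup_{0\le t<1/2}\Big\{tx+\frac\gamma2\ln(1-2t)-\frac{\ell t}{1-2t}\Big\}.
$$

This function is zero for $x\le\gamma+\ell$ and strictly increasing afterwards. Explicitly,

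$$
J_\ell(\gamma w+\ell w^2)=\frac\gamma2(w-1-\ln w)+\frac\ell2(w-1)^2,\qquad w\ge1, \tag{3.1}
$$

and $J_\ell(x)=(\sqrt x-\sqrt\ell)_+^2/2$ when $\gamma=0$. Put

$$
\varphi_\gamma(\ell)=\min_{x\ge0}\Big\{J_\ell(x)+\tfrac12\big(1-J_0(x)\big)_+\Big\},\qquad
\ell_\gamma(a)=\inf\{\ell\ge0:\varphi_\gamma(\ell)\le a\}. \tag{3.2}
$$

**Theorem 3.1** *Suppose that Assumptions A1–A2 hold and $\ln s/\ln N\to a\in[0,1]$.*

*(i) Let $\hat\beta$ equal the oracle estimator w.p.a.1 along one sequence of parameters whose smallest group size diverges. Then*

$$
\liminf\ W_s(\hat\beta)/\ln N\ \ge\ \max\{\gamma,\ell_\gamma(a)\}.
$$

*Moreover, for each $\ell<\ell_\gamma(a)$ and all large $N$, there is a parameter value at which $s$ units each have risk at least $\ell\ln N$.*

*(ii) The guarded estimator has the oracle property on $\mathcal C$, and*

$$
W_s(\hat\beta^{\rm g})/\ln N\ \to\ \max\{\gamma,\ell_\gamma(a)\}.
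$$

On this scale least squares has risk $\gamma$. The estimator $\hat\beta^{\rm g}$ does not depend on $s$, so there is no first-order conflict between protecting small and large subpopulations. The price is also the same whether the oracle property is demanded only for a homogeneous panel or on all of $\mathcal C$.

When $\gamma=0$ and $\ell\le2$, the minimum in (3.2) is attained at $x=\min(4\ell,2)$, which gives (1.1). When $\gamma>0$, the worst-off unit has its least squares risk multiplied by $\max(1,\lambda)$, where $\lambda=\ell_\gamma(0)/\gamma$ solves

$$
\lambda-\ln(1+\lambda)=2/\gamma . \tag{3.3}
$$

The multiplier is about $5.94$, $3.51$, $2.15$ and $1.36$ for $\gamma=0.5$, $1$, $2$ and $4$.

### 3.3 The critical size with a fixed number of regressors

For fixed $p$ and $a\ge1/2$, Theorem 3.1 says only that the price is $o(\ln N)$. The next theorem locates the transition.

**Theorem 3.2** *Suppose that Assumptions A1–A2 hold and $p$ is fixed.*

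*(i) $W_s(\hat\beta^{\rm g})\le p+C\omega\sqrt N/s+C\sqrt{L/s}$. Hence $W_s(\hat\beta^{\rm g})\to p$ if $s/\sqrt N\to\infty$ and $\omega=o(s/\sqrt N)$.*

*(ii) If $s=O(\sqrt N)$, then $W_s(\hat\beta)\to\infty$ for every estimator that equals the oracle estimator w.p.a.1 along a sequence of homogeneous panels.*

Thus the divergence found by Leeb and Pötscher can always be made to affect order $\sqrt N$ units. It can be prevented for subpopulations of any given larger order.

### 3.4 Unanimous improvement

Let $a^*(\gamma)=\varphi_\gamma(\gamma)$. Then $a^*(0)=1/2$, and $a^*(\gamma)=0$ if and only if $\gamma\ge\gamma^*=2/(1-\ln2)$. Above this boundary, protection can be made exact.

**Theorem 3.3** *Suppose that Assumptions A1–A2 hold and $p\ge3$. The estimator $\hat\beta^{(s)}$ has the oracle property on the part of $\mathcal C$ with at most $s/2$ singleton groups. In addition:*

*(i) If $\gamma>\gamma^*$, there is an $N_0$ such that, for $N\ge N_0$,*

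$$
R_i(\hat\beta^{(1)})<p\qquad\text{for every unit } i,\ \text{every }\beta\in\mathbb R^{Np}\text{ and every }\sigma>0 .
$$

*(ii) If $\ln s/\ln N\to a>a^*(\gamma)$, there is an $N_0$ such that, for $N\ge N_0$, we have $\sum_{i\in A}R_i(\hat\beta^{(s)})<p|A|$ for every $A$ with $|A|\ge s$ and every $(\beta,\sigma)$.*

*(iii) If $\ln s/\ln N\to a<a^*(\gamma)$, every estimator as in Theorem 3.1(i) has $\liminf W_s/p>1$. This applies to $s=1$ whenever $\gamma<\gamma^*$.*

Part (i) has no remainder term and does not average across units. Its risk inequality does not assume that groups exist.

The constant $\gamma^*$ has a simple interpretation. A unit is hurt by joining a large group when its squared standardized distance from the group exceeds $p$. At that distance $\|Z_i\|^2/\sigma^2$ is about $2p$. Such a unit can be recognized only if none of the $N$ correctly grouped units produces so large a value. Since $P(\chi^2_p>2p)=\exp\{-p(1-\ln2)/2+o(p)\}$, this happens once $p$ exceeds $\gamma^*\ln N$.

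### 3.5 Dynamic and non-Gaussian panels

The $\sqrt N$ bound extends to conditions close to those of WPS. Least squares need not have moments in this setting, so we bound realized losses.

**Assumption A3.** *(i) $p$ is fixed and $N=O(T^2)$. (ii) Units are independent, and $\{(x_{it},\varepsilon_{it})\}_t$ is strong mixing at a geometric rate that is uniform in $i$. (iii) $\mathbb E\varepsilon_{it}=0$ and $\mathbb Ex_{it}\varepsilon_{it}=0$, and $x_{it},\varepsilon_{it}$ have uniformly bounded moments of some order greater than 16. (iv) For the full sample, the first $\lfloor T/3\rfloor$ periods and the last $\lfloor T/3\rfloor$ periods, each unit's expected demeaned Gram matrix per period has smallest eigenvalue at least $c_0>0$.*

Lagged dependent variables and unknown, heterogeneous error laws are allowed. Modify the guarded estimator as follows. In Step 1 take $m=2$ and replace $\hat\sigma r$ by $r_T=(\ln T)^2/\sqrt T$. Let $\tilde\beta^{[1]},\tilde\beta^{[2]}\in\mathbb R^{Np}$ be the within estimators from the first and last thirds. Let $Q$ be the projection that subtracts unweighted block means. Replace (2.3)–(2.4) by

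$$
K\le\omega\sqrt N,\qquad \Theta:=T\,\tilde\beta^{[1]\prime}Q\,\tilde\beta^{[2]}\le\omega\sqrt N .
$$

Call the resulting estimator $\hat\beta^{\rm d}$.

**Theorem 3.4** *Consider any sequence of models satisfying Assumption A3 with common constants.*

*(i) If there are at most $\omega\sqrt N$ true groups, with slopes at least $8r_T$ apart, then $\hat\beta^{\rm d}$ equals the oracle estimator w.p.a.1.*

*(ii) With no grouping or separation condition, w.p.a.1 the following holds simultaneously for all nonempty sets $A$:*

$$
\frac T{|A|}\sum_{i\in A}\|\hat\beta^{\rm d}_i-\beta_i\|^2\le\frac T{|A|}\sum_{i\in A}\|\tilde\beta_i-\beta_i\|^2+\frac{\omega^2\sqrt N}{|A|}.
$$

The sequence $\omega$ may diverge arbitrarily slowly. The order $\sqrt N$ cannot be reduced, because the proof of Theorem 3.2(ii) gives large losses in probability in a Gaussian submodel.

## 4 Conclusion

In Gaussian panels, the unavoidable cost of the oracle property falls on subpopulations too small to be detected. With a fixed number of regressors these have at most order $\sqrt N$ members, and (1.1) gives the leading term of their risk. As the number of regressors grows, misplaced units become easier to recognize. Under our design conditions and beyond about $6.52\ln N$ regressors, separated groups without singletons can be recovered exactly by an estimator that every unit prefers to its own regression. Two questions remain open: the exact constants under non-Gaussian dependence, and whether they are attainable at the smallest separation that permits classification.

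## A Proofs of the Main Results

In Sections A.1–A.4 we rescale so that $\sigma=1$. The vectors $\xi_i=H_i^{1/2}(\tilde\beta_i-\beta_i)$ are then independent $N(0,I_p)$. They are independent of $\hat\sigma^2\sim\chi^2_\nu/\nu$, and $\nu\ge N$. Write $\mathcal L_A(\hat\beta)=\sum_{i\in A}\|\hat\beta_i-\beta_i\|_i^2$.

We use Gaussian concentration in the following form. A 1-Lipschitz function of a standard normal vector has variance at most one, and deviates from its mean by $z$ in a given direction with probability at most $e^{-z^2/2}$.

### A.1 Preliminaries

Let $\eta=20\sqrt{L/N}$ and

$$
\mathcal E=\Big\{\max_i\|\xi_i\|\le\sqrt p+10\sqrt L,\ \ |\hat\sigma^2-1|\le\eta\Big\}.
$$

Gaussian concentration and the chi-square bound $P(|\hat\sigma^2-1|>\eta)\le2e^{-\nu\eta^2/8}$ give $P(\mathcal E^c)\le3N^{-49}$.

On $\mathcal E$ we have $\|\tilde\beta_i-\beta_i\|\le r/2$ for all $i$. If Step 1 finds a partition on this event, then $\|\beta_i-\beta_j\|\le2\hat\sigma r+r<4r$ within blocks, and $\|\beta_i-\beta_j\|>6\hat\sigma r-r>4r$ between blocks. The partition therefore consists of the classes of the relation $\|\beta_i-\beta_j\|\le4r$. Call this *nonrandom* partition $\mathcal G^*$.

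Let $\mathcal P$ be the event that $\mathcal E$ holds and $\hat\beta^{\rm g}$ pools, and let $q=P(\mathcal P)$. If the relation above does not define an eligible partition, then $q=0$, and the terms involving $\mathcal G^*$ below can be omitted. Otherwise, let $\bar\beta$ be the estimator that always pools on $\mathcal G^*$, and compute $P_i,Z_i,S,d,N'$ from $\mathcal G^*$. Set $P_i=I$ for singletons.

Pooling is an orthogonal projection in the coordinates $H_i^{1/2}\beta_i$. Consequently

$$
H_i^{1/2}(\bar\beta_i-\beta_i)=\zeta_i-b_i,\qquad H_i^{1/2}(\tilde\beta_i-\bar\beta_i)=b_i+\xi_i-\zeta_i,
$$

where $b_i=H_i^{1/2}(\beta_i-\mathbb E\bar\beta_i)$, the vector $\zeta$ is an orthogonal projection of $\xi$, and $\zeta_i\sim N(0,P_i)$. Since $\|H_G^{-1}\|\sum_{j\in G}\|H_j\|\le\kappa$, we have $\|b_i\|\le4\kappa r\sqrt{\kappa h}\le C\sqrt L$. Thus

$$
\rho_i:=R_i(\bar\beta)=\|b_i\|^2+\operatorname{tr}P_i\le CL,\qquad S\sim\chi^2_d(B),\quad B:=\sum_i\|b_i\|^2 .
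$$

For a nonsingleton unit, $H_G\ge(1+1/\kappa)H_i$, so $P_i\le\frac{\kappa}{1+\kappa}I$. Hence $Z_i\sim N(u_i,I_p)$ with $u_i=(I-P_i)^{-1/2}b_i$, and the joint covariance matrix of the $Z_i$ is at most $(1+\kappa)I$. Lemma B.2 therefore applies to

$$
M^\circ(t)=\#\{i:\|Z_i\|^2>t\}.
$$

The eigenvalues of $P_i$ lie in $[1/(\kappa|G|),\kappa/|G|]$, an interval of length at most $2(\kappa-1)/m$. If $\lambda_i$ is the smallest of them, Assumption A2 gives $\operatorname{tr}P_i\le p\lambda_i+o(L)$. Therefore, uniformly over nonsingleton units,

$$
\rho_i-p\le(1-\lambda_i)(\|u_i\|^2-p)+o(L),\qquad \frac1{1+\kappa}\le1-\lambda_i\le1 . \tag{A.1}
$$

Whenever the procedure pools, on $\mathcal E$ or not, $\|\hat\alpha_G-\tilde\beta_i\|\le2\kappa\hat\sigma r$ for $i\in G$. Let $\Lambda=C(\max_i\|\xi_i\|+\hat\sigma\sqrt L)$ with $C$ large. Then $\mathbb E\Lambda^8\le CL^4$, and pooling implies

$$
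\|\hat\alpha_G-\beta_i\|_i\le\Lambda\quad\text{and}\quad\|\beta_i-\beta_j\|_i\le\Lambda\qquad\text{for all } i,j\in G. \tag{A.2}
$$

**Lemma A.1** *For $|A|=s$, uniformly in $\beta$,*

$$
\frac1s\sum_{i\in A}R_i(\hat\beta^{\rm g})\le p+\frac qs\sum_{i\in A}(\rho_i-p)+C\sqrt{L/s}.
$$

**Proof.** Let $V=\mathcal L_A(\bar\beta)-\mathcal L_A(\tilde\beta)$. By (A.2),

$$
\mathcal L_A(\hat\beta^{\rm g})\le\mathcal L_A(\tilde\beta)+\mathbf 1_{\mathcal P}V+s\Lambda^2\mathbf 1_{\mathcal E^c}.
$$

The last term has expectation $o(1)$ by Cauchy–Schwarz. Each of the two losses in $V$ has variance at most $2ps+4\sum_{i\in A}\|b_i\|^2\le CsL$. Hence $\mathbb E\mathbf 1_{\mathcal P}V\le q\,\mathbb EV+C\sqrt{sL}$, and $\mathbb EV=\sum_{i\in A}(\rho_i-p)$. ■

**Lemma A.2** *Let $\ln s/L\to a$ and $\ell>\ell_\gamma(a)$. There is a $\delta>0$ with the following property. If at least $sN^{-\delta}$ nonsingleton units have $\|u_i\|^2\ge\ell L$, then $q\le N^{-\delta}$ when $a=0$, and $q\le\exp(-cN^\delta)$ when $a>0$.*

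**Proof.** Suppose $a=0$. By Lemma B.1(iii), $J_0(\gamma+\ell)>1$. Choose $x<\gamma+\ell$ with $J_0(x)>1$, and let $t=\lceil xL\rceil$. Lemma B.1(i) gives $\tau(t)<1$. So $\mathcal P$ requires $\|Z_i\|^2\le(1+\eta)t$ for every $i$. For a unit with $\|u_i\|^2\ge\ell L$ we have $\mathbb E\|Z_i\|\ge\sqrt{p+\ell L-1}$. By Gaussian concentration this unit meets the requirement with probability at most $N^{-\delta}$, for some $\delta>0$.

Suppose $a>0$. Lemma B.1(iii) gives $\varphi_\gamma(\ell)<\min(a,1/2)$. Let $x\ge\gamma+\ell$ attain the minimum in (3.2). Set $t=\lceil xL\rceil$ and $\delta=(a-\varphi_\gamma(\ell))/3$. The inequality $\varphi_\gamma(\ell)<1/2$ implies $J_0(x)>J_\ell(x)$.

Let $\mu=\mathbb EM^\circ((1+\eta)t)$. Chi-square tails increase with the noncentrality, so Lemma B.1(i)–(ii) gives

$$
\mu\ge N'\pi(t)-CL^{3/2}\sqrt{N\pi(t)}+N^{a-\delta-J_\ell(x)+o(1)} .
$$

Here $a-\delta-J_\ell(x)=2\delta+(1-J_0(x))_+/2$, while $\sqrt{N\pi(t)}=N^{(1-J_0(x))/2+o(1)}$. It follows that

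$$
z:=\mu-\tau(t)\ge N^\delta\big(1+\sqrt{N\pi(t)}\big).
$$

Also $\tau(t)\le L^2(1+\sqrt{N\pi(t)})^2$. Thus $z^2/\mu\ge\frac12\min\{z,z^2/\tau(t)\}\ge N^\delta/2$. On $\mathcal P$ we have $M^\circ((1+\eta)t)\le M(t)\le\mu-z$, and Lemma B.2 completes the proof. ■

### A.2 Proof of Theorem 3.1

**Part (i).** The minimax total risk for a normal mean in $\mathbb R^{Np}$ is $Np$. Hence $W_s\ge W_N\ge p$, which gives the bound $\gamma$.

Let $\beta^0$ be the sequence in the statement. The oracle loss of each member of a group $G$ is at most $\kappa/|G|$ times a $\chi^2_p$ variable. The largest of at most $N$ such variables is $O_P(L)$. Since the smallest group size diverges, there is a sequence $\delta_N\to0$ such that

$$
\mathcal B=\Big\{\max_i\|\hat\beta_i-\beta_i^0\|_i^2\le\delta_NL\Big\}
$$

has probability tending to one under $\beta^0$.

Fix $0<\ell<\ell_\gamma(a)$. Choose $a'$ with $a<a'<\varphi_\gamma(\ell)\le1/2$, and put $\epsilon=N^{a'-1}$. Draw $\beta_i=\beta_i^0+H_i^{-1/2}v_i$ independently. Here $v_i=0$ with probability $1-\epsilon$, and otherwise $v_i$ is uniform on the sphere of radius $\sqrt{\ell L}$.

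The likelihood ratio of this mixture to $\beta^0$ is $\prod_i\{1-\epsilon+\epsilon g(X_i)\}$, where $X_i=\|\tilde\beta_i-\beta_i^0\|_i^2$ and $g$ is the density ratio of $\chi^2_p(\ell L)$ to $\chi^2_p$. The function $g$ is increasing, being a multiple of a spherical average of hyperbolic cosines. Because $(\sqrt{1+z}-1)^2\le\min(|z|,z^2)$, the squared Hellinger distance between the two product laws is at most

$$
N\epsilon^2+N\,\mathbb E\min\{\epsilon g(X),\epsilon^2g(X)^2\},\qquad X\sim\chi^2_p . \tag{A.3}
$$

The first term tends to zero. Let $x_0$ solve $J_0(x_0)=1$. By Lemma B.1(i), the region $X>x_0L$ contributes at most $N^{a'-J_\ell(x_0)+o(1)}$. This tends to zero because $J_\ell(x_0)\ge\varphi_\gamma(\ell)$.

For the remaining region, take a fixed grid $0=z_0<\dots<z_n=x_0$ with $J_\ell(z_j)-J_\ell(z_{j-1})\le\varphi_\gamma(\ell)-a'$. On $z_{j-1}L<X\le z_jL$, monotonicity gives

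$$
g(X)\le P\big(\chi^2_p(\ell L)>z_jL\big)\big/\pi(z_jL).
$$

Use this bound for one factor of $g^2$ and integrate the other. The interval contributes to (A.3) at most

$$
N^{2a'-1+J_0(z_j)-J_\ell(z_j)-J_\ell(z_{j-1})+o(1)}\le N^{a'-\varphi_\gamma(\ell)+o(1)},
$$

where we used $2J_\ell(z_j)+1-J_0(z_j)\ge2\varphi_\gamma(\ell)$. Thus (A.3) tends to zero, and $\mathcal B$ has probability tending to one under the mixture.

The number of nonzero $v_i$ is binomial with mean $N^{a'}$, so it is at least $s$ w.p.a.1. There is therefore a sequence of parameters with at least $s$ shifted units along which $P(\mathcal B)\to1$. On $\mathcal B$, each shifted unit has loss at least $(\sqrt\ell-\sqrt{\delta_N})^2L$. Its risk is thus at least $(\ell-o(1))L$. As $\ell<\ell_\gamma(a)$ was arbitrary, both claims follow.

**Part (ii).** For parameters in $\mathcal C$, Step 1 finds the true partition on $\mathcal E$, since the distances are then at most $r$ within groups and at least $7r$ between them. In this case all $b_i=0$.

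On $\mathcal E$ we have $M(t)\le M^\circ((1-\eta)t)$. By Lemmas B.1(ii) and B.2, the latter has mean at most $N'\pi(t)+\frac12L^2\sqrt{N\pi(t)}$ and variance at most $CN\pi(t)$. By Chebyshev's inequality it exceeds $\tau(t)$ with probability at most $CL^{-4}$. Summing over $t\le L^2$ shows that (2.3) holds w.p.a.1. The variable $S-\hat\sigma^2d$ has mean zero and variance $2d+2d^2/\nu\le4p^2N$, so (2.4) also holds w.p.a.1. These bounds are uniform on $\mathcal C$, which proves the oracle property.

Now let $\beta$ be arbitrary, fix $\ell>\ell_\gamma(a)$, and take $\delta$ from Lemma A.2. If at least $sN^{-\delta}$ units have $\|u_i\|^2\ge\ell L$, then $q=o(1)$ uniformly. Lemma A.1 and $\rho_i\le CL$ then bound the average risk by $p+o(L)$.

Otherwise these units make up at most a fraction $N^{-\delta}$ of any set of size $s$. Singletons have $\rho_i=p$. By (A.1), all remaining units have $\rho_i\le\max(p,\ell L)+o(L)$.

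In both cases Lemma A.1 gives $W_s\le\max(\gamma,\ell)L+o(L)$. Let $\ell\downarrow\ell_\gamma(a)$. The matching lower bound follows from part (i), since $\mathcal C$ contains the homogeneous panels. ■

### A.3 Proof of Theorem 3.2

**Part (i).** We have $\sum_{i\in A}(\rho_i-p)\le B$. The variable $S-\hat\sigma^2(d+\omega p\sqrt N)$ has mean $B-\omega p\sqrt N$ and variance at most $C(N+B)$. If $B\ge2\omega p\sqrt N$, Chebyshev's inequality gives $q\le C(N+B)/B^2$, and so $qB\le C\sqrt N$. Hence $qB\le C\omega\sqrt N$ for every $\beta$. Apply Lemma A.1, and recall that $W_s\ge p$.

**Part (ii).** Suppose $s\le C_1\sqrt N$. At the homogeneous parameter $\beta^0$, the event $\mathcal B'=\{\max_i\|\hat\beta_i-\beta^0_i\|_i\le1\}$ has probability tending to one. Fix $v\in\mathbb R^p$ with $\|v\|>1$. Shift each $\beta_i^0$ by $H_i^{-1/2}v$ independently with probability $\epsilon=2C_1/\sqrt N$.

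The likelihood ratio has second moment $\{1+\epsilon^2(e^{\|v\|^2}-1)\}^N$, which is bounded. By Cauchy–Schwarz, $\mathcal B'$ has probability tending to one under the mixture. At least $s$ units are shifted w.p.a.1, and on $\mathcal B'$ each has loss at least $(\|v\|-1)^2$. Thus $\liminf W_s\ge(\|v\|-1)^2$, and $v$ is arbitrary. ■

### A.4 Proof of Theorem 3.3

We first bound the gain from the fallback.

**Lemma A.3** *Let $p\ge3$ and $d_i=\min_{j\ne i}\|\beta_i-\beta_j\|_i$. Then $\|\check\beta_i-\tilde\beta_i\|_i\le C\hat\sigma/\sqrt L$, and*

$$
R_i(\check\beta)\le p-\frac{cN^{-1/k}}{L(L+d_i^2)} .
$$

**Proof.** Condition on $\hat\sigma$ and on $\tilde\beta_j$, $j\ne i$. Regard $\Phi=\sum_{j\ne i}D_{ij}^{-k}$ as a function of $Y=H_i^{1/2}\tilde\beta_i$. With $\theta=\hat\sigma^2/L$ we have $H_i^{1/2}\check\beta_i=Y+\theta\nabla\ln\Phi$. The inequality $\|\nabla\ln\Phi\|\le k/(\hat\sigma\sqrt L)$ and $k\le CL$ give the first claim.

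Let $\Psi=\sum_jw_{ij}/D_{ij}$, and let $\Delta$ denote the Laplacian in $Y$. Direct differentiation gives

$$
\Delta D_{ij}^{-k}\le-2k(p-2-2k)D_{ij}^{-k-1}=-4k^2D_{ij}^{-k-1}.
$$

Hence $\Delta\Phi/\Phi\le-4k^2\Psi$. By convexity, $\|\nabla\ln\Phi\|^2\le4k^2\Psi$. Stein's (1981) identity now yields

$$
\begin{aligned}
R_i(\check\beta)-p&=\mathbb E\big[2\theta\,\Delta\Phi/\Phi+(\theta^2-2\theta)\|\nabla\ln\Phi\|^2\big]\\
&\le4k^2\,\mathbb E\big[\Psi\,\big(\theta^2\mathbf 1\{\theta>2\}-2\theta\,\mathbf 1\{\theta\le2\}\big)\big].
\end{aligned}
$$

Let $X=\min_{j\ne i}\|\tilde\beta_i-\tilde\beta_j\|_i^2$, which is independent of $\hat\sigma$. Jensen's inequality gives $\Psi\ge(\Phi/N)^{1/k}$, so

$$
\frac{N^{-1/k}}{\hat\sigma^2L+X}\le\Psi\le\frac1{\hat\sigma^2L+X}.
$$

The event $\hat\sigma^2\in[1/2,1]$ has probability at least $1/3$. Chi-square tails give $\mathbb E\theta^2\mathbf 1\{\theta>2\}\le e^{-N}$. Therefore

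$$
R_i(\check\beta)-p\le-4k^2\Big(\frac{N^{-1/k}}{3L}-e^{-N}\Big)\mathbb E\frac1{L+X}.
$$

Finally, $k\ge1/4$ and $\mathbb EX\le d_i^2+(1+\kappa)p$. Another application of Jensen's inequality proves the lemma. ■

The oracle property of $\hat\beta^{(s)}$ follows from that of $\hat\beta^{\rm g}$. We prove parts (i) and (ii) together, taking $s=1$ and $a=0$ in part (i). By averaging over subsets, it suffices to consider $|A|=s$.

*Step 1: reduction to a rare event.* Let $\mathcal H$ be the event that $\hat\beta^{(s)}$ pools and has a larger loss on $A$ than $\check\beta$. By (A.2),

$$
\sum_{i\in A}R_i(\hat\beta^{(s)})\le\sum_{i\in A}R_i(\check\beta)+s\,\mathbb E\Lambda^2\mathbf 1_{\mathcal H}.
$$

On $\mathcal H$ there are at most $s/2$ singletons, so some member of $A$ shares a block with another unit. By (A.2), $d_A:=\min_{i\in A}d_i\le\Lambda$ on $\mathcal H$. Hence

$$
\mathbb E\Lambda^2\mathbf 1_{\mathcal H}\le\frac{\mathbb E\,\Lambda^2(L+\Lambda^2)\mathbf 1_{\mathcal H}}{L+d_A^2}\le\frac{CL^2P(\mathcal H)^{1/2}}{L+d_A^2}.
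$$

The denominator matches that in Lemma A.3. It is thus enough to show that, uniformly in $\beta$ and $A$,

$$
sL^3N^{1/k}P(\mathcal H)^{1/2}\to0 . \tag{A.4}
$$

*Step 2: pooling is either unlikely or beneficial.* Let $\epsilon_N=N^{-c}$ with a small $c>0$ in part (i), and $\epsilon_N=N^{-40}$ in part (ii). We claim that, for some constant $c_1\in(0,1)$,

$$
q\le\epsilon_N\qquad\text{or}\qquad\sum_{i\in A}\rho_i\le(1-c_1)ps . \tag{A.5}
$$

We may assume that $\mathcal G^*$ has at most $s/2$ singletons, since otherwise $\mathcal H\cap\mathcal E$ is empty.

Suppose $\gamma>0$. Then $\ell_\gamma(a)<\gamma$ by Lemma B.1(iii). In part (i) this follows from $J_0(2\gamma)=\gamma(1-\ln2)/2>1$, and in part (ii) from continuity of $\varphi_\gamma$. Choose $\ell\in(\ell_\gamma(a),\gamma)$.

By Lemma A.2, either $q\le\epsilon_N$ or fewer than $sN^{-\delta}$ units have $\|u_i\|^2\ge\ell L$. In the latter case these units contribute $o(sL)$ to the sum in (A.5), and each singleton contributes $p$. The rest of $A$ has at least $(1/2-N^{-\delta})s$ members. By (A.1), each of them has $\rho_i\le p-(\gamma-\ell)L/(1+\kappa)+o(L)$. This proves (A.5).

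Suppose $\gamma=0$, so that $a>1/2$. Nonsingleton units have $\operatorname{tr}P_i\le p\kappa/(1+\kappa)$. The second alternative in (A.5) therefore holds if $B\le s/\{4(1+\kappa)\}$. For larger $B$, the event $\mathcal P$ requires

$$
S\le(1+\eta)(d+\omega p\sqrt N)\le d+N^{1/2+o(1)}\le d+B/2 .
$$

For $t\ge0$ we have $\ln\mathbb Ee^{-tS}\le-t(d+B)+t^2(d+2B)$. Chernoff's bound gives $q\le\exp\{-B^2/(16d+32B)\}\le\epsilon_N$.

*Step 3: conclusion.* Under the first alternative in (A.5), $P(\mathcal H\cap\mathcal E)\le\epsilon_N$.

Under the second, $\mathcal L_A(\bar\beta)^{1/2}$ and $\mathcal L_A(\tilde\beta)^{1/2}$ are 1-Lipschitz functions of $\xi$. Their means are at most $\sqrt{(1-c_1)ps}$ and at least $\sqrt{ps-1}$, respectively, and $ps\to\infty$. On $\mathcal E$, Lemma A.3 gives $\mathcal L_A(\check\beta)^{1/2}\ge\mathcal L_A(\tilde\beta)^{1/2}-C\sqrt{s/L}$. Gaussian concentration then yields $P(\mathcal H\cap\mathcal E)\le2e^{-c'ps}\le\epsilon_N$, after decreasing the exponent in $\epsilon_N$ in part (i) if necessary.

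Thus $P(\mathcal H)\le\epsilon_N+3N^{-49}$. In part (i), $sN^{1/k}$ is bounded because $k\asymp L$. In part (ii), $sN^{1/k}\le N^5$. In both cases (A.4) holds.

For part (iii), $a<\varphi_\gamma(\gamma)$ implies $\ell_\gamma(a)>\gamma$. This follows from Lemma B.1(iii) when $\gamma>0$ and from (1.1) when $\gamma=0$. Apply Theorem 3.1(i). ■

### A.5 Proof of Theorem 3.4

We use two facts about centered, geometrically mixing sequences with uniformly bounded moments of some order above 8. A sum of $n$ terms has eighth moment at most $Cn^4$ (Doukhan 1994, Section 1.4). Also, the maximum over $N=O(T^2)$ units of their time averages, in absolute value, is $O_P(\ln T/\sqrt T)$ (WPS, Lemma B.1(ii)). Both facts apply to $x_{it}\varepsilon_{it}$, to $\varepsilon_{it}$, and to the centered versions of $x_{it}$ and $x_{it}x_{it}'$.

For any of the three windows, of length $n$, let $\hat\Gamma_i$ be the demeaned Gram matrix divided by $n$. Let $\Gamma_i=\mathbb E\hat\Gamma_i$ and

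$$
U_i=n^{-1/2}\sum_t(x_{it}-\mathbb E\bar x_i)\varepsilon_{it}-\sqrt n\,(\bar x_i-\mathbb E\bar x_i)\bar\varepsilon_i .
$$

The first fact gives $\mathbb E\|U_i\|^4\le C$, $\|\mathbb EU_i\|\le CT^{-1/2}$ and $\mathbb E\|\hat\Gamma_i-\Gamma_i\|^2\le C/T$. Define

$$
e_i=\sqrt{T/n}\;\hat\Gamma_i^{-1}U_i\,\mathbf 1\{\|\hat\Gamma_i-\Gamma_i\|\le c_0/2\}.
$$

The truncated inverse differs from $\Gamma_i^{-1}$ by at most $C\|\hat\Gamma_i-\Gamma_i\|$. Hence $\mathbb E\|e_i\|^4\le C$ and $\|\mathbb Ee_i\|\le CT^{-1/2}$. The two outer windows are at least $T/3$ periods apart, so Davydov's covariance inequality gives $\|\operatorname{Cov}(e_i^{[1]},e_i^{[2]})\|\le C/T$.

By the second fact, there is an event of probability tending to one on which all the indicators equal one and $\max_i\|\tilde\beta_i-\beta_i\|\le r_T/2$. We work on this event. There $e_i$ is $\sqrt T$ times the estimation error in its window. As in Section A.1, Step 1 can return only the nonrandom partition $\mathcal G^*$ defined by $\|\beta_i-\beta_j\|\le4r_T$. If that partition does not exist or has more than $\omega\sqrt N$ blocks, then $\hat\beta^{\rm d}=\tilde\beta$ and (ii) holds.

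Otherwise, let $Q$ be its demeaning projection and $b=\sqrt T\,Q\beta$. Then

$$
\Theta=\|b\|^2+b'(e^{[1]}+e^{[2]})+e^{[1]\prime}Qe^{[2]} .
$$

For $j=1,2$ we have $\|\mathbb Ee^{[j]}\|^2\le CN/T\le C\sqrt N$, and $f^{[j]}=e^{[j]}-\mathbb Ee^{[j]}$ has covariance at most $CI$. The middle term is thus $\|b\|\,O_P(N^{1/4})$.

The diagonal part of $f^{[1]\prime}Qf^{[2]}$ is a sum of independent terms, with mean $O(N/T)$ and variance $O(N)$. The off-diagonal terms are centered, and two of them are uncorrelated unless they involve the same pair of units. Their sum has variance at most $C\operatorname{tr}Q^2\le CN$. Hence $e^{[1]\prime}Qe^{[2]}=O_P(\sqrt N)$, and

$$
\Theta\ge\|b\|^2/2-O_P(\sqrt N).
$$

Under the conditions of (i), Step 1 returns the true partition, $b=0$ and $\Theta=O_P(\sqrt N)$. This proves (i).

For (ii), if $\|b\|^2>4\omega\sqrt N$, then the test rejects w.p.a.1 and $\hat\beta^{\rm d}=\tilde\beta$. Suppose instead that $\|b\|^2\le4\omega\sqrt N$. Let $\beta_G$ be the unweighted mean slope in block $G$. Using the full window,

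$$
\sqrt T(\hat\alpha_G-\beta_G)=\Big(\sum_{j\in G}\hat\Gamma_j\Big)^{-1}\sum_{j\in G}(\hat\Gamma_jb_j+U_j).
$$

Consequently

$$
T\sum_G\sum_{i\in G}\|\hat\alpha_G-\beta_i\|^2\le C\|b\|^2+C\sum_G\frac1{|G|}\Big\|\sum_{j\in G}U_j\Big\|^2 .
$$

The last sum has expectation at most $C(K+N/T)\le C\omega\sqrt N$. By Markov's inequality, the left side is at most $\omega^2\sqrt N$ w.p.a.1. So w.p.a.1 either $\hat\beta^{\rm d}=\tilde\beta$ or the total scaled loss is at most $\omega^2\sqrt N$. Each alternative implies (ii) for all $A$. ■

## B Technical Lemmas

**Lemma B.1** *Let $p/L\to\gamma$ and $\eta=20\sqrt{L/N}$.*

*(i) If $\ell\ge0$ and $t/L\to x>0$, then $P(\chi^2_p(\ell L)>t)=N^{-J_\ell(x)+o(1)}$.*

*(ii) For $2\le t\le L^2$, we have $\pi((1\pm\eta)t)\le2\pi(t)$ and $N|\pi((1\pm\eta)t)-\pi(t)|\le CL^{3/2}\sqrt{N\pi(t)}$.*

*(iii) The minimum in (3.2) is attained at some $x\ge\gamma+\ell$. The function $\varphi_\gamma$ equals $1/2$ at zero, is continuous on $(0,\infty)$, and is strictly decreasing until it vanishes. It vanishes exactly when $J_0(\gamma+\ell)\ge1$.*

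**Proof.** (i) The upper bound is Chernoff's inequality. For the lower bound, write the variable as $(\sqrt{\ell L}+g)^2+\chi^2_{p-1}$, with $g$ standard normal and the two terms independent. If $\gamma=\ell=0$, use the event $g^2>t$.

Otherwise choose $w>1$ with $\gamma w+\ell w^2>x$. Intersect the events $g\ge(w-1)\sqrt{\ell L}$ and $\chi^2_{p-1}\ge w(p-1)$, omitting the second if $\gamma=0$. On the intersection the variable exceeds $t$. By the normal tail formula, Cramér's theorem and (3.1), the intersection has probability $N^{-J_\ell(\gamma w+\ell w^2)+o(1)}$. Let $w$ decrease to the infimum of its permitted values.

(ii) The $\chi^2_p$ density $f$ satisfies $(\ln f)'\ge-1$ on $[1,\infty)$. So $\pi\ge f$ there, and $\ln\pi$ is 1-Lipschitz. As $t\eta\le L^2\eta\to0$, we obtain $|\pi((1\pm\eta)t)-\pi(t)|\le2t\eta\,\pi(t)$. Markov's inequality gives $t\sqrt{\pi(t)}\le\sqrt{p^2+2p}\le CL$. Both claims follow.

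(iii) Let $J_0(x_0)=1$. The objective in (3.2) is continuous, nonincreasing on $[0,\gamma+\ell]$, and nondecreasing on $[x_0,\infty)$. This gives a minimizer $x\ge\gamma+\ell$, and shows that the minimum can also be computed over $[0,x_0]$. The map $(\ell,x)\mapsto J_\ell(x)$ is finite and convex on $(0,\infty)\times\mathbb R$, hence continuous. So $\varphi_\gamma$ is continuous for $\ell>0$. The value at zero and the criterion for vanishing follow directly from (3.2).

Finally, let $\ell'<\ell$ with $\varphi_\gamma(\ell')>0$, and let $x'\ge\gamma+\ell'$ be a minimizer for $\ell'$. If $x'>\gamma+\ell'$, then $J_\ell(x')<J_{\ell'}(x')$. Indeed, the right side is positive, and the left side is either zero or attained at some $t>0$. If $x'=\gamma+\ell'$, evaluate the objective for $\ell$ at $\gamma+\ell$ and use $J_0(\gamma+\ell)>J_0(x')$. In both cases $\varphi_\gamma(\ell)<\varphi_\gamma(\ell')$. ■

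**Lemma B.2** *Let $Z_1,\dots,Z_n$ be jointly Gaussian vectors, each with identity covariance, whose joint covariance is at most $\vartheta I$. Let $M=\sum_i\mathbf 1\{Z_i\in B_i\}$ for Borel sets $B_i$, and let $\mu=\mathbb EM$. Then $\operatorname{Var}M\le\vartheta\mu$, and $P(M\le\mu-z)\le\exp\{-z^2/(2\vartheta\mu)\}$ for $z>0$.*

**Proof.** Under this covariance condition, Theorem 1(i) of Chen, Dafnis, and Paouris (2015) states that

$$
\mathbb E\prod_if_i(Z_i)\le\prod_i\big(\mathbb Ef_i(Z_i)^\vartheta\big)^{1/\vartheta}
$$

for all nonnegative measurable $f_i$. Nonzero means can be absorbed into the $f_i$. Taking $f_i=\exp(\lambda\mathbf 1_{B_i})$ gives

$$
\ln\mathbb Ee^{\lambda M}\le\mu(e^{\vartheta\lambda}-1)/\vartheta,\qquad\lambda\in\mathbb R .
$$

The two sides agree to first order at $\lambda=0$, and comparing second derivatives gives the variance bound. For $\lambda<0$ the right side is at most $\mu\lambda+\vartheta\mu\lambda^2/2$. Chernoff's inequality with $\lambda=-z/(\vartheta\mu)$ gives the tail bound. ■
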